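# A sharp convergence theorem for the entropy-like proximal algorithm in symmetric cone programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the entropy-like proximal algorithm of Chen and Pan for minimizing a closed proper convex function over a symmetric cone. We assume that a solution exists, that the domain of the objective meets the interior of the cone, and that the proximal parameters have infinite sum. We prove that the accumulation points form a connected set of solutions of maximal rank, of Hausdorff dimension at most $\max\{\nu-1,0\}$, where the integer $\nu$ is computed from the solution set and a multiplier. Hence the whole sequence converges if $\nu\le1$, and in particular under strict complementarity. For every cone, solution set, multiplier and parameter sequence, the bound is attained by a suitable Lipschitz convex objective and starting point. On the semidefinite cone of order $n\ge2$, the largest possible dimension is exactly $\lfloor n(n+1)/6\rfloor-1$. We also show that an anchored variant of the algorithm converges without any condition on $\nu$.

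**Key words.** Symmetric cone optimization, proximal-like method, entropy-like distance, strict complementarity, accumulation set.

## 1 Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra with unit $e$, inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and cone of squares $\mathcal K$. Convex programs over orthants, second-order cones and semidefinite cones are all instances of

$$\min\ f(x)\quad\text{s.t.}\quad x\in\mathcal K,\tag{1}$$

where $f:\mathbb V\to(-\infty,+\infty]$ is closed, proper and convex. Chen and Pan [5] proposed to solve (1) by the iteration

$$x^0\in\operatorname{int}\mathcal K,\qquad x^k=\operatorname*{argmin}_{x\in\mathcal K}\big\{f(x)+\mu_k^{-1}H(x,x^{k-1})\big\},\tag{2}$$

where $\mu_k>0$ and $H(x,y)=\operatorname{tr}(x\circ\ln x-x\circ\ln y+y-x)$. Let $f_*$ be the optimal value and $\sigma_m=\sum_{k=1}^m\mu_k$. Throughout the paper we assume:

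**(A1)** the solution set $\mathcal X^*$ of (1) is nonempty;

**(A2)** $\operatorname{dom}f\cap\operatorname{int}\mathcal K\ne\emptyset$;

**(A3)** $\sigma_m\to+\infty$.

The main result of [5], Proposition 4.3, gives the estimate

$$f(x^m)-f(x)\le\sigma_m^{-1}H(x,x^0)\qquad\forall x\in\mathcal K.\tag{3}$$

It also shows that $\{x^k\}$ is bounded and that its set $\Omega$ of accumulation points lies in $\mathcal X^*$. Convergence of the whole sequence is obtained there, as in the semidefinite work of Doljansky and Teboulle [6], only if $\Omega$ meets $\operatorname{int}\mathcal K$.

Convergence to boundary points is known on the orthant [3, 19] and for linear semidefinite programs [9]. Recently, Chen, Fan and So [4] proved it for broad classes of subanalytic objectives, but their kernels are separable, which excludes $H$ on nonpolyhedral cones. Pauwels [16] showed that, among compact domains, the boundary condition behind the classical proof holds only on polytopes. Nonconvergent Bregman iterations appear in [2, 15], with kernels designed for that purpose.

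The aim of this paper is to determine how large $\Omega$ can be under (A1)–(A3) alone. We attach to the solution set and a multiplier an integer $\nu$, which vanishes under strict complementarity. Our main result, Proposition 4.2, states that $\Omega$ is a connected set of solutions of maximal rank and that

$$\dim\Omega\le\max\{\nu-1,0\},$$

where $\dim$ is the Hausdorff dimension. It follows that the iterates converge whenever the projection of $\mathcal X^*$ onto the blocks in which strict complementarity fails lies on one ray. No smoothness, analyticity or error bound for $\mathcal X^*$ is required.

Proposition 5.1 shows that the bound is attained for every prescribed solution set and multiplier. So the convergence criterion is the best one that can be stated in terms of these data. It also identifies the cones on which (2) always converges: they are the products of an orthant with at most one second-order cone.

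Section 2 collects the algebraic tools, and Section 3 defines $\nu$. Section 4 proves the upper bound, and Section 5 proves its sharpness. Section 6 treats an anchored variant of (2), and Section 7 contains some closing remarks.

## 2 Preliminaries on Euclidean Jordan algebras

We write $x\preceq y$ if $y-x\in\mathcal K$, and put $\mathcal L(x)y=x\circ y$ and $\mathcal Q(x)=2\mathcal L(x)^2-\mathcal L(x^2)$. The eigenvalues of $x$ are $\lambda_1(x)\ge\lambda_2(x)\ge\cdots$. The *rank* of $x\in\mathcal K$ is the number of its positive eigenvalues, and its *support* is the sum of the corresponding spectral idempotents. For an idempotent $c$, let $\mathbb V(c,\lambda)$ be the $\lambda$-eigenspace of $\mathcal L(c)$. We use the following standard facts; see [8] unless another source is given.

**(J1)** The space $\mathbb V_c:=\mathbb V(c,1)$ is a Euclidean Jordan algebra with unit $c$, cone $\mathcal K_c=\mathcal K\cap\mathbb V_c$ and the inherited trace. We write $\ln_c$, $H_c$ and $\operatorname{int}\mathcal K_c$ for the logarithm, distance and interior in this algebra. Orthogonal elements of $\mathcal K$ have orthogonal supports.

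**(J2)** The map $\mathcal Q(c)$ is the orthogonal projection onto $\mathbb V_c$. It sends $\mathcal K$ into $\mathcal K$ without increasing rank, being the limit of the cone automorphisms $\mathcal Q(c+\varepsilon e)$.

**(J3)** The algebra $\mathbb V$ is an orthogonal sum of simple ideals, which we call *blocks*. Blocks of rank one give half-lines, and blocks of rank two give second-order cones of dimension at least three. In a block, $x\preceq y$ implies $\lambda_j(x)\le\lambda_j(y)$ for all $j$, by the min-max theorem [13].

**(J4)** The Löwner operator of a scalar function $\chi$ satisfies $\chi(x)=\chi(\mathcal L(x))e$. Hence, as for symmetric matrices, it is continuous or $C^\infty$ whenever $\chi$ is.

**(J5)** A subalgebra generated by $e$ and two further elements is isomorphic to a Jordan algebra of real symmetric matrices, with $e$ corresponding to $I$. This follows from the Shirshov–Cohn theorem [12] and the classification of simple algebras.

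**Lemma 2.1** *Let $p,q$ be orthogonal idempotents, and let $\mathbb W=\mathbb V(p,\frac12)\cap\mathbb V(q,\frac12)$.*

**(a)** *We have $\mathbb V_p\circ\mathbb W\subseteq\mathbb W$. For $z\in\operatorname{int}\mathcal K_p$, the form $\langle z,\beta^2\rangle=\langle z\circ\beta,\beta\rangle$ is positive definite on $\mathbb W$.*

**(b)** *If $D\in\mathcal K_p$ and $\operatorname{rank}D\le\operatorname{rank}q$ in every block, then $D=\mathcal Q(p)\beta^2$ for some $\beta\in\mathbb W$.*

**Proof.** (a) The inclusion is a Peirce multiplication rule. Moreover, $z\succeq\varepsilon p$ for some $\varepsilon>0$, and $\langle p,\beta^2\rangle=\|\beta\|^2/2$.

(b) We may assume that $\mathbb V$ is simple. Write $D=\sum_{i=1}^ld_ic_i$ spectrally, with $l=\operatorname{rank}D$, and choose orthogonal primitive idempotents $c_1',\dots,c_l'$ in $\mathbb V_q$. By [8, Chapter IV], there are $v_i\in\mathbb V(c_i,\frac12)\cap\mathbb V(c_i',\frac12)\subseteq\mathbb W$ with $v_i^2=c_i+c_i'$, and $v_i\circ v_j=0$ for $i\ne j$. Take $\beta=\sum_i\sqrt{d_i}\,v_i$. $\square$

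## 3 The entropy-like proximal algorithm and a degeneracy index

The function $H$ is the Bregman distance of $\operatorname{tr}(x\circ\ln x)$. It is continuous on $\mathcal K\times\operatorname{int}\mathcal K$, and $H(\cdot,y)$ is strictly convex with bounded level sets [5, Proposition 3.1]. The Hessian of the kernel is the derivative of $\ln$, whose eigenvalues are divided differences of the scalar logarithm [18]. These are at least $1/\Lambda$ on $(0,\Lambda]$, so

$$\|x-y\|^2\le2\Lambda H(x,y)\qquad\text{if }x,y\preceq\Lambda e.\tag{4}$$

We take the following properties from [5, Propositions 4.1–4.3 and (22)].

**Lemma 3.1** **(a)** *The iterate $x^k$ is the unique point of $\operatorname{int}\mathcal K$ with $\mu_k^{-1}(\ln x^{k-1}-\ln x^k)\in\partial f(x^k)$.*

**(b)** *For every $x\in\mathcal K$,*

$$\mu_k\big(f(x^k)-f(x)\big)\le H(x,x^{k-1})-H(x,x^k)-H(x^k,x^{k-1}).\tag{5}$$

**(c)** *The values $f(x^k)$ decrease to $f_*$, the sequence $\{x^k\}$ is bounded, and $\Omega\subseteq\mathcal X^*$.*

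We call $s\in\mathcal K$ a *multiplier* of (1) if

$$f(x)\ge f_*+\langle s,x\rangle\qquad\forall x\in\mathcal K.\tag{6}$$

The choice $s=0$ is always allowed. So is every Karush–Kuhn–Tucker multiplier, that is, every $s\in\mathcal K\cap\partial f(x^*)$ with $x^*\in\mathcal X^*$ and $\langle s,x^*\rangle=0$. By (6), every multiplier is orthogonal to $\mathcal X^*$.

**Definition 3.1** *Let $\mathcal X\subseteq\mathcal K$ be nonempty, closed and convex, and let $s\in\mathcal K$ be orthogonal to $\mathcal X$. Fix $\bar x$ in the relative interior of $\mathcal X$. Let $p$ and $p_s$ be the supports of $\bar x$ and $s$, and put*

$$q=e-p-p_s,\qquad\mathbb W=\mathbb V(p,\tfrac12)\cap\mathbb V(q,\tfrac12).$$

*The degeneracy index is*

$$\nu(\mathcal X,s)=\max_{\beta\in\mathbb W}\ \dim\operatorname{span}\{x\circ\beta:x\in\mathcal X\}.$$

Each $x\in\mathcal X$ satisfies $\varepsilon x\preceq\bar x$ for some $\varepsilon>0$. Hence $\mathcal X\subseteq\mathcal K_p$, the idempotent $p$ does not depend on $\bar x$, and the points of maximal rank in $\mathcal X$ are those with support $p$. *Strict complementarity* means $\bar x+s\in\operatorname{int}\mathcal K$, or equivalently $q=0$.

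For example, let $\mathbb V=\mathbb S^n$ and $l=\operatorname{rank}\bar x$, and regard $\mathcal X$ as a subset of $\mathbb S^l$. Then $\nu$ is the largest dimension of $\operatorname{span}\{ZB:Z\in\mathcal X\}$ over matrices $B$ of size $l\times(n-l-\operatorname{rank}s)$.

**Proposition 3.1** *Let $\pi$ be the orthogonal projection onto the sum of the blocks in which $q$ is nonzero, and let $\nu=\nu(\mathcal X,s)$.*

**(a)** *The conditions $\nu=0$, $\mathbb W=\{0\}$ and $\pi\mathcal X=\{0\}$ are equivalent.*

**(b)** *We have $\nu\le1$ if and only if $\pi\mathcal X$ lies on a ray from the origin.*

**Proof.** We first show that, for $y\in\mathbb V_p$,

$$y\circ\mathbb W=\{0\}\iff\pi y=0.\tag{7}$$

The implication from right to left holds because $\mathbb W\subseteq\pi\mathbb V$. Conversely, $y\circ\mathbb W=\{0\}$ gives $\langle y,\beta^2\rangle=0$ for all $\beta\in\mathbb W$. By Lemma 2.1(b), $y$ is then orthogonal to every primitive idempotent of $\pi\mathbb V_p$, so $\pi y=0$.

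Part (a) and the "if" part of (b) follow from (7) and Lemma 2.1(a). Now let $\nu=1$ and $x\in\mathcal X$. The operator $\mathcal L(\bar x)$ is invertible on $\mathbb W$, and every nonzero $\beta\in\mathbb W$ is an eigenvector of $\mathcal L(\bar x)^{-1}\mathcal L(x)$ acting on $\mathbb W$. This operator is therefore a scalar $t$, and (7) gives $\pi x=t\pi\bar x$. $\square$

## 4 Convergence analysis of the algorithm

In this section $s$ is any multiplier of (1), and $\bar x,p,p_s,q,\mathbb W,\pi,\nu$ refer to the pair $(\mathcal X^*,s)$. By (5), the limit

$$h(x):=\lim_{k\to\infty}H(x,x^k)$$

exists and is finite for every $x\in\mathcal X^*$. We begin with three estimates, the second of which is the analogue of a result of Güler [10].

**Lemma 4.1** **(a)** *The set $\Omega$ is compact and connected.*

**(b)** $\sigma_k(f(x^k)-f_*)\to0$.

**(c)** $\|\ln x^k\|=O(\sigma_k)$.

**Proof.** Summing (5) with $x=\bar x$ shows that $\sum_kH(x^k,x^{k-1})$ and $\sum_k\mu_k(f(x^k)-f_*)$ are finite.

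(a) By (4), $\|x^k-x^{k-1}\|\to0$. A bounded sequence with this property has a compact connected set of accumulation points.

(b) For $k>n$, monotonicity of the values gives

$$(\sigma_k-\sigma_n)(f(x^k)-f_*)\le\sum_{j>n}\mu_j(f(x^j)-f_*).$$

Let $k\to\infty$ and then $n\to\infty$.

(c) Take $\hat x\in\operatorname{dom}f\cap\operatorname{int}\mathcal K$. By (5), $H(\hat x,x^k)\le H(\hat x,x^0)+\sigma_k(f(\hat x)-f_*)$. Since $\{x^k\}$ is bounded, there is $M$ with $Me-\ln x^k\in\mathcal K$ for all $k$, and we get $\langle\hat x,Me-\ln x^k\rangle=O(\sigma_k)$. The claim follows because $\hat x$ is an interior point. $\square$

At a boundary accumulation point, one cannot simply pass to the limit in $H(x,x^k)$. The next result describes the error made in doing so. Its essential feature is that the error is controlled by the complementarity gap $q$.

**Proposition 4.1** *Every $z\in\Omega$ has support $p$, and there is $\beta\in\mathbb W$, depending on $z$, such that*

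$$h(x)=H_p(x,z)+\langle x,\beta^2\rangle\qquad\forall x\in\mathcal X^*.\tag{8}$$

**Proof.** We work along a subsequence with $x^k\to z$. Let $c$ be the support of $z$, and choose $\eta\in(0,1)$ smaller than all positive eigenvalues of $z$. Let $b^k$ be the sum of the spectral idempotents of $x^k$ whose eigenvalues are below $\eta$. These eigenvalues tend to zero.

Split $\ln x^k=l^k-D^k$, where $-D^k$ is the part belonging to the small eigenvalues. By (J4) and Lemma 4.1(c), there are a constant $C$ and numbers $R_k\to\infty$ such that

$$b^k\to e-c,\qquad l^k\to\ln_cz,\qquad R_kb^k\preceq D^k\preceq C\sigma_kb^k.\tag{9}$$

For $x\in\mathcal X^*$,

$$H(x,x^k)=\operatorname{tr}(x\circ\ln x)-\langle x,l^k\rangle+\operatorname{tr}(x^k-x)+\langle x,D^k\rangle.\tag{10}$$

Hence $\langle\bar x,D^k\rangle$ is bounded, and (9) forces $\langle\bar x,e-c\rangle=0$. Thus $p\preceq c$. Since $z\in\mathcal X^*\subseteq\mathcal K_p$, we conclude that $c=p$.

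The elements $\mathcal Q(p)D^k\in\mathcal K_p$ have bounded inner products with $\bar x\in\operatorname{int}\mathcal K_p$. They are therefore bounded, and we may assume that they converge to some $D\in\mathcal K_p$. Then (10) gives

$$h(x)=H_p(x,z)+\langle x,D\rangle\qquad\forall x\in\mathcal X^*.$$

By Lemma 2.1(b), it remains to prove that $\operatorname{rank}D\le\operatorname{rank}q$ in every block.

We have $x^k\succeq\eta(e-b^k)$, and $s$ dominates a positive multiple of $p_s$. So (6) and Lemma 4.1(b) yield

$$\varepsilon_k:=\langle p_s,e-b^k\rangle=O\big(f(x^k)-f_*\big)=o(1/\sigma_k).\tag{11}$$

Each block contributes a nonnegative amount to $\varepsilon_k$. Hence (9) and (11) hold blockwise, and we may assume for the rest of the proof that $\mathbb V$ is simple. Let $l=\operatorname{rank}p$ and $g=\operatorname{rank}q$. If $l=0$, then $D=0$, so suppose that $l\ge1$.

For large $k$, the idempotent $e-b^k$ has rank $l$. By (J2), the element $y^k=\mathcal Q(p+q)(e-b^k)$ satisfies

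$$0\preceq y^k\preceq p+q,\qquad\operatorname{rank}y^k\le l,\qquad\operatorname{tr}y^k=l-\varepsilon_k.$$

Its $l$ largest eigenvalues are therefore at least $1-\varepsilon_k$. The algebra $\mathbb V_{p+q}$ has rank $l+g$, so the spectral decomposition of $y^k$ in it provides an idempotent $a^k$ of rank $g$ with

$$\mathcal Q(p+q)b^k=p+q-y^k\preceq a^k+\varepsilon_ke.$$

Applying $\mathcal Q(p)$ and using (9), we obtain

$$\mathcal Q(p)D^k\preceq C\sigma_k\mathcal Q(p)a^k+C\sigma_k\varepsilon_ke.$$

The first term on the right has rank at most $g$. By (J3) and (11),

$$\lambda_{g+1}\big(\mathcal Q(p)D^k\big)\le C\sigma_k\varepsilon_k\to0.$$

Hence $\operatorname{rank}D\le g$. $\square$

We can now prove the main result.

**Proposition 4.2** *Assume (A1)–(A3). Let $\{x^k\}$ be generated by (2), let $s$ be any multiplier, and let $\nu=\nu(\mathcal X^*,s)$.*

**(a)** *The set $\Omega$ is compact and connected, and it consists of solutions of maximal rank.*

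**(b)** *If $\nu=0$, in particular under strict complementarity, then $x^k$ converges to a solution $z$ and $H(z,x^k)\to0$.*

**(c)** *If $\nu\ge1$, then $\Omega$ is a Lipschitz image of a subset of a compact semialgebraic set of dimension $\nu-1$. In particular, $\dim\Omega\le\nu-1$.*

**(d)** *If $\nu\le1$, that is, if $\pi\mathcal X^*$ lies on a ray from the origin, then $\{x^k\}$ converges to a solution.*

**Proof.** (a) Combine Lemma 4.1(a) and Proposition 4.1.

(b) Here $\mathbb W=\{0\}$. For $z,z'\in\Omega$, (8) gives $H_p(z,z')=h(z)=H_p(z,z)=0$. Hence $z=z'$ and $h(z)=0$.

(c) Let $G(\beta)$ be the orthogonal projection of $\beta^2$ onto $\operatorname{span}\mathcal X^*$. The adjoint of the derivative of $G:\mathbb W\to\operatorname{span}\mathcal X^*$ at $\beta$ is $x\mapsto2x\circ\beta$. So the largest rank of this derivative is $\nu$, and the image $G(\mathbb W)$ of the polynomial map $G$ is a semialgebraic cone of dimension $\nu$; see [1]. By Lemma 2.1(a), the set

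$$\Sigma=\{G(\beta):\beta\in\mathbb W,\ \langle\bar x,\beta^2\rangle=1\}$$

is compact and meets each ray of this cone exactly once. It is thus semialgebraic of dimension $\nu-1$.

For each $z\in\Omega$, choose $\beta$ as in (8) and write $d=G(\beta)=t\omega$, with $t\ge0$ and $\omega\in\Sigma$. Taking $x=\bar x$ in (8) shows that $t\le h(\bar x)$. Let $d'=t'\omega'$ correspond to another point $z'\in\Omega$, and assume without loss of generality that $t\ge t'$. Evaluating both representations of $h$ at $z$ and at $z'$ gives

$$H_p(z,z')=\langle z,d-d'\rangle,\qquad H_p(z',z)=\langle z',d'-d\rangle.\tag{12}$$

By (a), $\Omega$ is a compact subset of $\operatorname{int}\mathcal K_p$. So there are $c,\Lambda>0$ with $c\bar x\preceq y\preceq\Lambda p$ for all $y\in\Omega$. Adding the identities (12) and using (4), we get

$$\|z-z'\|\le\Lambda\|d-d'\|.$$

Next, $\langle z',\omega\rangle\ge c$, and $\langle z',d-d'\rangle\le0$ by (12). Therefore

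$$c(t-t')\le(t-t')\langle z',\omega\rangle\le t'\langle z',\omega'-\omega\rangle.$$

Since $t'$, $\Omega$ and $\Sigma$ are bounded, the last two displays give $\|z-z'\|\le C\|\omega-\omega'\|$, with $C$ independent of $z$ and $z'$. Thus $\omega\mapsto z$ is a well-defined Lipschitz map from a subset of $\Sigma$ onto $\Omega$.

(d) The case $\nu=0$ is (b). If $\nu=1$, then $\Sigma$ is finite. So $\Omega$ is finite and connected, hence a single point. $\square$

## 5 Sharpness of the convergence results

To show that Proposition 4.2(c) is exact, we first design a trajectory and then build an objective that produces it. This general strategy is also used in [2, 7]. The following lemma carries out the second step for arbitrary proximal parameters.

**Lemma 5.1** *Let $\mathcal X\subseteq\mathcal K$ be nonempty, closed and convex. For $k\ge k_0$, let $u_k\in\mathbb V$, and let $\delta_k>0$ be nonincreasing. For $k>k_0$, put*

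$$v_k=u_k-u_{k-1},\qquad x(t)=\exp\big(u_k-(k-t)v_k\big)\quad(k-1\le t\le k),$$

*and let $g_k(t)=\langle v_k,x(t)\rangle$ for all $t\ge k_0$. Suppose that $\operatorname{dist}(x(t),\mathcal X)\to0$, and that there are constants $0<c\le C$ such that, for all $k>k_0$:*

**(i)** *$\|v_k\|\le C2^k$, and $|g_k'|\le C2^{k-j}\delta_j^2$ on $(j-1,j)$ for $k_0<j\le k$;*

**(ii)** *$g_k'\ge c\delta_k^2$ on $(k-1,k)$;*

**(iii)** *$g_k(t)-g_k(k)\ge c\delta_k^2\min\{1,t-k\}$ for $t\ge k$;*

**(iv)** *$\langle v_k,x\rangle-g_k(k)\ge c\delta_k^2$ for $x\in\mathcal X$.*

*Then, for every $\{\mu_m\}$ satisfying (A3), there is a Lipschitz convex $f:\mathbb V\to[0,\infty)$ with zero set $\mathcal X$ for which (2), started at $x(k_0)$, generates points $x^m=x(t_m)$. The times $t_m$ increase and include every integer $k\ge k_0$.*

*If $\{\mu_m\}$ is bounded, then $k=\lceil t_m\rceil$ satisfies $k=O(\ln\sigma_m)$ and $f(x^m)\ge c'\delta_{k+1}^2/\sigma_m$ for large $m$, with a constant $c'>0$.*

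**Proof.** Put $\kappa=1+2C/c\ge3$, $m_{k_0}=0$, $\sigma_0=0$ and $\tau_{k_0}=1$. Let $m_k$ be the first index for which

$$\tau_k:=\sigma_{m_k}-\sigma_{m_{k-1}}\ge\kappa\tau_{k-1}.$$

Define a continuous function $F$ on $[k_0,\infty)$ by $F'=-g_j'/\tau_j$ on $(j-1,j)$ and $F(\infty)=0$. By (i) and (ii), $F$ is well defined, positive and decreasing. Since $\sum_{j>k}C\delta_j^2/\tau_j\le c\delta_k^2/\tau_k$, we have

$$F(k)-F(t)\le\frac{c\delta_k^2}{\tau_k}\min\{1,t-k\}\qquad(k\le t\le\infty).\tag{13}$$

Consider the affine functions

$$\ell_k(x)=F(k)-\tau_k^{-1}\big(\langle v_k,x\rangle-g_k(k)\big).$$

On $[k-1,k]$ we have $\ell_k(x(t))=F(t)$. For $t\ge k$, (iii) and (13) give $\ell_k(x(t))\le F(t)$. The same inequality holds for $t\le k-1$, because on $(j-1,j)$ with $j<k$,

$$\frac{d}{dt}\big[F(t)-\ell_k(x(t))\big]=-\frac{g_j'}{\tau_j}+\frac{g_k'}{\tau_k}\le\frac{\delta_j^2}{\tau_j}\Big(-c+C(2/\kappa)^{k-j}\Big)\le0.$$

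Moreover, $\ell_k\le0$ on $\mathcal X$, by (iv) and (13) with $t=\infty$.

Next let $\epsilon_k=\sup_{t\ge k}\operatorname{dist}(x(t),\mathcal X)$, so that $\epsilon_k\to0$, and set

$$r_k(x)=\frac{F(k)}{1+\epsilon_{k_0}}\big(\operatorname{dist}(x,\mathcal X)-\epsilon_k\big).$$

Then $r_k(x(t))\le0$ for $t\ge k$, and $r_k(x(t))\le F(k)\le F(t)$ for $t\le k$. Define

$$f=\sup_{k>k_0}\max\{0,\ell_k,r_k\}.$$

The functions in this supremum are convex and uniformly Lipschitz, and $f$ vanishes exactly on $\mathcal X$. Also $f(x(t))=F(t)$, so $-v_k/\tau_k\in\partial f(x(t))$ for $t\in[k-1,k]$.

Put $t_m=k-1+(\sigma_m-\sigma_{m_{k-1}})/\tau_k$ for $m_{k-1}\le m\le m_k$. For $m_{k-1}<m\le m_k$ we then have

$$\ln x(t_m)-\ln x(t_{m-1})=\mu_mv_k/\tau_k.$$

By Lemma 3.1(a), the points $x(t_m)$ are the iterates of (2).

Finally, let $\mu_m\le\bar\mu$ for all $m$. Minimality of $m_k$ gives $\tau_k\le(\kappa+\bar\mu)\tau_{k-1}$. For $k=\lceil t_m\rceil\ge k_0+2$, we have $\sigma_m\ge\tau_{k-1}\ge\kappa^{k-1-k_0}$ and

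$$f(x^m)\ge F(k)\ge\frac{c\delta_{k+1}^2}{\tau_{k+1}}\ge\frac{c\delta_{k+1}^2}{(\kappa+\bar\mu)^2\sigma_m}.\qquad\square$$

The next lemma describes the exponential map near a face of $\mathcal K$, after rescaling. Suppose that $e=p+q$, so that $\mathbb V=\mathbb V_p\oplus\mathbb W\oplus\mathbb V_q$. For $\rho>0$, the self-adjoint map $S_\rho=\mathcal Q(p+\rho q)$ multiplies these three components by $1$, $\rho$ and $\rho^2$. For $z\in\operatorname{int}\mathcal K_p$ and $\beta\in\mathbb W$, put

$$U(z,\beta)=\big(\ln_pz-\mathcal Q(p)\beta^2\big)+\beta-q,\qquad\Xi(z,\beta)=z+2z\circ\beta+\mathcal Q(\beta)z.$$

In both expressions, the three terms lie in $\mathbb V_p$, $\mathbb W$ and $\mathbb V_q$, respectively. Since $\operatorname{tr}\mathcal Q(\beta)z=\langle z,\beta^2\rangle$, it follows that

$$\big\langle S_\theta U(z,\beta),\,\Xi(z',\beta')\big\rangle=\big\langle z',\ \ln_pz-(\beta-\theta\beta')^2\big\rangle.\tag{14}$$

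**Lemma 5.2** *Let $e=p+q$, $\bar z\in\operatorname{int}\mathcal K_p$ and $\bar\beta\in\mathbb W$. There is a $C^\infty$ map $E$, defined near $(U(\bar z,\bar\beta),0)$ in $\mathbb V\times\mathbb R$, such that:*

**(a)** *$E(U,\rho^{-2})=S_\rho\exp(S_\rho U)$ whenever the left side is defined;*

**(b)** *$E(U(z,\beta),0)=\Xi(z,\beta)$ for $(z,\beta)$ near $(\bar z,\bar\beta)$.*

**Proof.** Choose $M$ with $Mp-\ln_p\bar z\in\operatorname{int}\mathcal K_p$. Let $\chi(t)=t^{-1}\exp(M-1/t)$ for $t>0$, and $\chi(t)=0$ otherwise. This function is $C^\infty$. On the open set where $a:=M(p+\varepsilon q)-U$ lies in $\operatorname{int}\mathcal K$, define

$$E(U,\varepsilon)=\mathcal Q(a^{-1/2})\,\chi\big(\mathcal Q(a^{-1/2})(p+\varepsilon q)\big).$$

This map is $C^\infty$ by (J4). The remaining assertions involve only the subalgebra generated by $e$, $p$ and $U$; for $U=U(z,\beta)$, this subalgebra contains $\beta$ and $z$. By (J5), we may therefore compute with symmetric matrices, with $p=\operatorname{diag}(I,0)$ and $\mathcal Q(a)y=aya$.

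(a) Let $S=\operatorname{diag}(I,\rho I)$ and $N=a^{1/2}S$. Then $SUS=MI-N^TN$ and $(NN^T)^{-1}=a^{-1/2}(p+\rho^{-2}q)a^{-1/2}$. Hence

$$S\exp(SUS)S=a^{-1/2}NN^T\exp(MI-NN^T)\,a^{-1/2}=E(U,\rho^{-2}).$$

(b) Write $z=\operatorname{diag}(Z,0)$, and let $B$ be the upper right block of $\beta$. With $R=MI-\ln Z\succ0$, we have

$$a=\begin{pmatrix}R+BB^T&-B\\-B^T&I\end{pmatrix}\succ0,\qquad aP=YR,\quad\text{where }P=\begin{pmatrix}I\\B^T\end{pmatrix},\ Y=\begin{pmatrix}I\\0\end{pmatrix}.$$

In particular, $(U(z,\beta),0)$ lies in the domain of $E$. The matrix $O=a^{-1/2}YR^{1/2}$ satisfies

$$O^TO=I,\qquad a^{-1/2}pa^{-1/2}=OR^{-1}O^T,\qquad a^{-1/2}O=PR^{-1/2}.$$

Since $\chi(0)=0$ and $\chi(R^{-1})=RZ$, we obtain $E(U(z,\beta),0)=PZP^T=\Xi(z,\beta)$. $\square$

**Proposition 5.1** *Let $\mathcal X\subseteq\mathcal K$ be nonempty, closed and convex, let $s\in\mathcal K$ be orthogonal to $\mathcal X$, and suppose that $\nu=\nu(\mathcal X,s)\ge1$. For every $\{\mu_m\}$ satisfying (A3), there are a Lipschitz convex $f:\mathbb V\to\mathbb R$ and a point $x^0\in\operatorname{int}\mathcal K$ with the following properties.*

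**(a)** *Problem (1) has solution set $\mathcal X$ and multiplier $s$, and $\Omega$ is a smoothly embedded closed ball of dimension $\nu-1$. In particular, the iterates do not converge if $\nu\ge2$.*

**(b)** *If $\{\mu_m\}$ is bounded, then for some $c>0$ and all large $m$,*

$$f(x^m)-f_*\ge\frac{c}{\sigma_m\ln\sigma_m\,(\ln\ln\sigma_m)^2}.$$

**Proof.** *Step 1: reduction to $s=0$.* Suppose that we have constructed $f\ge0$ with zero set $\mathcal X$, together with its iterates $x^m$, in the algebra $\mathbb V_{p+q}$. On $\mathbb V$, define

$$\tilde f(x)=f(\mathcal Q(p+q)x)+\langle s,x\rangle,\qquad\tilde x^m=\exp(\ln_{p+q}x^m-\sigma_ms).$$

By (J1), $\tilde f$ has solution set $\mathcal X$ on $\mathcal K$, and $s$ is a multiplier. By Lemma 3.1(a), the points $\tilde x^m$ are its iterates. Moreover, $\tilde x^m-x^m\to0$ and $\tilde f(\tilde x^m)\ge f(x^m)$. We may thus assume that $s=0$ and $e=p+q$.

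*Step 2: a family of solutions compatible with (8).* Choose $\bar\beta\in\mathbb W$ such that $\mathbb W_0=\operatorname{span}(\mathcal X\circ\bar\beta)$ has dimension $\nu$, and scale it so that $\langle\bar x,\bar\beta^2\rangle=1$. Let $L$ be the subspace parallel to the affine hull of $\mathcal X$.

The derivative of $\ln_p$ is positive definite. So the implicit function theorem gives a smooth map $\beta\mapsto z(\beta)\in\mathcal X\cap\operatorname{int}\mathcal K_p$, defined near $\bar\beta$, with $z(\bar\beta)=\bar x$ and

$$\big(\ln_pz(\beta)-\beta^2\big)-\big(\ln_p\bar x-\bar\beta^2\big)\perp L.\tag{15}$$

Put $A_\beta(x)=\langle x,\ln_pz(\beta)-\beta^2\rangle-\operatorname{tr}z(\beta)$. By (15), $A_{\bar\beta}-A_\beta$ is constant on $\mathcal X$. Evaluating it at $\bar x$, we find that the constant is

$$\psi(\beta)=H_p(\bar x,z(\beta))+\langle\bar x,\beta^2-\bar\beta^2\rangle.$$

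Thus $\psi'(\bar\beta)w=2\langle\bar x\circ\bar\beta,w\rangle$, which is a nonzero functional on $\mathbb W_0$.

Suppose that $w\in\mathbb W_0$ satisfies $\psi'(\bar\beta)w=0$ and $z'(\bar\beta)w=0$. Then $\bar\beta\circ w$ is orthogonal to $\bar x$ and, by differentiating (15), to $L$. Hence $w\perp\mathcal X\circ\bar\beta$, and so $w=0$.

Consequently, there are smooth local coordinates $\beta(T,a)$ on $\bar\beta+\mathbb W_0$, with $(T,a)\in\mathbb R\times\mathbb R^{\nu-1}$, such that $\beta(0,0)=\bar\beta$, $\psi(\beta(T,a))=T$, and $a\mapsto z(\beta(0,a))$ is an embedding near $0$.

*Step 3: the trajectory.* For $k\ge3$, let

$$\delta_k=\frac1{\sqrt k\ln k},\qquad T_k=2\sum_{j>k}\delta_j^2,\qquad\rho_k=\prod_{j=3}^k(1-\delta_j)^{-1}.$$

Then $\sum_k\delta_k=\infty$, $T_k\to0$ and $\rho_k\ge\exp((k-2)\delta_k)$. Fix a small $\gamma\in(0,\frac14)$. Choose $k_0$ so that, for $k\ge k_0$,

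$$\delta_k\le\gamma,\qquad T_k\le\gamma,\qquad\rho_{k-1}^{-1}\le\delta_k\le2\delta_{k+1}.$$

The constants in the $O$-terms below do not depend on $\gamma$, $j$, $k$ or $t$.

Since $\sum_k\delta_k=\infty$, the closed ball of radius $\gamma$ about $0$ in $\mathbb R^{\nu-1}$ contains a sequence $\{a_k\}$ with $\|a_k-a_{k-1}\|\le\gamma\delta_k$ that accumulates at every point of the ball. Put

$$\beta_k=\beta(T_k,a_k),\qquad z_k=z(\beta_k),\qquad U_k=U(z_k,\beta_k),$$

$$u_k=S_{\rho_k}U_k,\qquad\xi_k=S_{\rho_k}^{-1}\Xi(z_k,\beta_k).$$

By construction,

$$(z_k,\beta_k)=(\bar x,\bar\beta)+O(\gamma),\qquad(z_k,\beta_k)-(z_{k-1},\beta_{k-1})=O(\gamma\delta_k),\tag{16}$$

$$A_{\beta_k}-A_{\beta_{k-1}}=2\delta_k^2\quad\text{on }\mathcal X.\tag{17}$$

Define $v_k$, $x(t)$ and $g_k$ as in Lemma 5.1. The point $\xi_k$ will serve as an approximation of $x(k)$.

*Step 4: inequalities for the points $\xi_j$.* Fix $k>k_0$, and write $\delta=\delta_k$. We claim that, for small $\gamma$,

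$$\begin{aligned}\langle v_k,\xi_k-\xi_{k-1}\rangle&\ge\delta^2/4,\\ \langle v_k,y-\xi_k\rangle&\ge\delta^2/4\qquad\text{for }y\in\mathcal X\cup\{\xi_j:j>k\}.\end{aligned}\tag{18}$$

Let $j\ge k-1$ and $\theta=\rho_k/\rho_j\le2$. By (14), $\langle v_k,\xi_j\rangle=\langle z_j,\Psi(\theta\beta_j)\rangle$, where

$$\Psi(w)=\ln_pz_k-\ln_pz_{k-1}+\big(\beta_{k-1}-(1-\delta)w\big)^2-(\beta_k-w)^2.$$

Expanding the squares and using (16), we get, for bounded $w,w'\in\mathbb W$,

$$\Psi(w)-\Psi(w')=2\delta\,(w-w')\circ\big(\bar\beta-w-w'+O(\gamma)\big),\tag{19}$$

$$\Psi(\beta_k)=\ln_pz_k-\ln_pz_{k-1}+\delta^2\big(\bar\beta^2+O(\gamma)\big)=O(\gamma\delta).\tag{20}$$

Since $H_p(z_k,z_{k-1})=O(\gamma^2\delta^2)$, (20) gives

$$\langle v_k,\xi_k\rangle=\operatorname{tr}(z_k-z_{k-1})+\delta^2(1+O(\gamma)).$$

On the other hand, for $y\in\mathcal X$, (17) gives

$$\langle v_k,y\rangle=\langle y,\Psi(0)\rangle=\operatorname{tr}(z_k-z_{k-1})+2\delta^2.$$

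This proves (18) for $y\in\mathcal X$.

If $\theta<\frac12$, then (19) with $w=\theta\beta_j$ and $w'=0$ yields

$$\langle v_k,\xi_j-z_j\rangle=2\delta\theta\big(1-\theta+O(\gamma)\big)\ge0.$$

As $z_j\in\mathcal X$, (18) follows for such $j$.

Now let $\theta\ge\frac12$. For $j>k$, we have $\sum_{i=k+1}^j\delta_i\le\ln(1/\theta)\le2(1-\theta)$. For $j=k-1$, we have $\delta\le\theta-1$. In both cases, (16) shows that $(z_j,\beta_j)-(z_k,\beta_k)=O(\gamma|1-\theta|)$. In particular, $\theta\beta_j-\beta_k=-(1-\theta)(\bar\beta+O(\gamma))$. By (19) and (20),

$$\begin{aligned}\langle v_k,\xi_j-\xi_k\rangle&=\langle z_j,\Psi(\theta\beta_j)-\Psi(\beta_k)\rangle+\langle z_j-z_k,\Psi(\beta_k)\rangle\\&=2\delta(1-\theta)\big(\theta+O(\gamma)\big).\end{aligned}$$

The last factor is at least $\frac14$ for small $\gamma$. Also, $1-\theta\ge\delta_{k+1}\ge\delta/2$ for $j>k$, and $1-\theta\le-\delta$ for $j=k-1$. This completes the proof of (18).

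*Step 5: verification of Lemma 5.1.* By (16),

$$\hat v_j:=S_{\rho_j}^{-1}v_j=U_j-S_{1-\delta_j}U_{j-1}=O(\delta_j).$$

For $t\in[j-1,j]$, Lemma 5.2(a) gives

$$S_{\rho_j}x(t)=E\big(U_j-(j-t)\hat v_j,\ \rho_j^{-2}\big),\qquad g_k(t)=\big\langle S_{\rho_k/\rho_j}\hat v_k,\ S_{\rho_j}x(t)\big\rangle.\tag{21}$$

For small $\gamma$, the arguments of $E$ stay in a fixed ball on which its first two derivatives are bounded. By Lemma 5.2(b), it follows that

$$x(t)=z_j+O(\delta_j)\qquad(j-1\le t\le j).\tag{22}$$

In particular, $\operatorname{dist}(x(t),\mathcal X)\to0$.

For $j\le k$, we have $\|S_{\rho_k/\rho_j}\|\le2^{k-j}$, because $(1-\delta_i)^{-2}\le2$. Differentiating (21) therefore gives $|g_k'|=O(2^{k-j}\delta_k\delta_j)$ on $(j-1,j)$. Together with $\|v_k\|\le\rho_k^2\|\hat v_k\|$, this proves (i).

Similarly, (21) and Lemma 5.2(b) give

$$g_k''=O(\delta_k^3)\ \text{ on }(j-1,j)\quad(j\ge k),\qquad g_k(j)=\langle v_k,\xi_j\rangle+O(\delta_k^3)\quad(j\ge k-1).$$

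By the second estimate and (18), for small $\gamma$, each of the numbers

$$g_k(k)-g_k(k-1),\qquad g_k(j)-g_k(k)\ \ (j>k),\qquad\langle v_k,y\rangle-g_k(k)\ \ (y\in\mathcal X)$$

is at least $\delta_k^2/5$. By the first estimate, $g_k'=g_k(j)-g_k(j-1)+O(\delta_k^3)$ on $(j-1,j)$ for $j\ge k$. Hence (ii)–(iv) hold with $c=\frac16$.

Lemma 5.1 now supplies $f$ and $x^0$. By (22), $\Omega$ is the set of accumulation points of $\{z_k\}$, namely $\{z(\beta(0,a)):\|a\|\le\gamma\}$. This proves (a). Part (b) follows from the last assertion of Lemma 5.1 and the choice of $\delta_k$. $\square$

Part (b) limits possible improvements of (3). For convex gradient flows in Euclidean space with a minimizer, Siegel and Wojtowytsch [17] proved that $\liminf_{t\to\infty}t(\ln t)^2(f(x(t))-f_*)=0$. The analogue for (2) fails on every nonpolyhedral symmetric cone.

Let $d(\mathcal K)$ be the largest value of $\dim\Omega$ over all data satisfying (A1)–(A3).

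**Proposition 5.2** **(a)** *Algorithm (2) converges for all data satisfying (A1)–(A3) if and only if $\mathcal K$ is the product of an orthant, possibly trivial, with at most one second-order cone.*

**(b)** *If $\mathcal K$ is the product of an orthant with $N\ge1$ second-order cones of dimension at least three, then $d(\mathcal K)=N-1$.*

**(c)** *For $n\ge2$, we have $d(\mathbb S^n_+)=\lfloor n(n+1)/6\rfloor-1$.*

**Proof.** For given $p$, the index is largest when $\mathcal X=\mathcal K_p$ and $s=0$. Put $\nu^*=\max_p\nu(\mathcal K_p,0)$. By Propositions 4.2 and 5.1, $d(\mathcal K)=\max\{\nu^*-1,0\}$, and convergence always holds exactly when $\nu^*\le1$.

The number $\nu^*$ is additive over blocks. By Proposition 3.1, a block of rank one contributes $0$, and a block of rank two contributes $1$. A block of higher rank contributes at least $2$, as one sees by taking $p$ of rank two. This proves (a) and (b).

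For (c), let $p$ have rank $l$, and let $B$ be an $l\times(n-l)$ matrix of rank $g$. The kernel of $Z\mapsto ZB$ on $\mathbb S^l$ is isomorphic to $\mathbb S^{l-g}$, so the image has dimension $lg-g(g-1)/2$. For fixed $g\le n/2$, this is largest at $l=n-g$, where it equals

$$\frac{(2n+1)^2-(2n+1-6g)^2}{24}.$$

The maximum is attained at $g=\lfloor(n+1)/3\rfloor$ and equals $\lfloor n(n+1)/6\rfloor$. $\square$

## 6 An anchored entropy-like proximal algorithm

By Proposition 5.1, convergence for all objectives on a general symmetric cone requires a change in the algorithm. It suffices to move the proximal center slightly toward $x^0$. This device is due to Halpern [11], and Bregman versions for everywhere finite kernels are studied in [14]. We check that it works at the boundary of $\mathcal K$ and nearly preserves (3).

Fix $\alpha\in(0,1)$, put $\alpha_k=\alpha\mu_k/\sigma_k$, and iterate

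$$\begin{aligned}y^{k-1}&=\exp\big((1-\alpha_k)\ln x^{k-1}+\alpha_k\ln x^0\big),\\x^k&=\operatorname*{argmin}_{x\in\mathcal K}\big\{f(x)+\mu_k^{-1}H(x,y^{k-1})\big\}.\end{aligned}\tag{23}$$

**Proposition 6.1** *Assume (A1)–(A3), and let $\{x^k\}$ be generated by (23) from $x^0\in\operatorname{int}\mathcal K$.*

**(a)** *For all $x\in\mathcal K$, we have $f(x^m)-f(x)\le(1+\alpha)\sigma_m^{-1}H(x,x^0)$.*

**(b)** *The sequence converges to the minimizer $z$ of $H(\cdot,x^0)$ on $\mathcal X^*$, and $H(z,x^k)\to0$.*

**Proof.** (a) Let $\phi=H(\cdot,x^0)$. The functions $H(\cdot,y^{k-1})$ and $(1-\alpha_k)H(\cdot,x^{k-1})+\alpha_k\phi$ differ by a constant. So (5), with center $y^{k-1}$, gives

$$\mu_k\big(f(x^k)-f(x)\big)+H(x,x^k)\le(1-\alpha_k)H(x,x^{k-1})+\alpha_k\big(\phi(x)-\phi(x^k)\big).\tag{24}$$

Taking $x=x^{k-1}$ shows that $F_k=f(x^k)+\alpha\phi(x^k)/\sigma_k$ is nonincreasing for $k\ge1$. Let $w_0=1$ and $w_k=w_{k-1}/(1-\alpha_k)$, so that $\alpha_kw_k=w_k-w_{k-1}$. Multiplying (24) by $w_k$ and summing, we obtain

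$$\big(F_m-f(x)\big)\sum_{k=1}^mw_k\mu_k\le w_m\phi(x).$$

Moreover,

$$w_k\sigma_k-w_{k-1}\sigma_{k-1}=w_k\mu_k+\alpha_kw_k\sigma_{k-1}\le(1+\alpha)w_k\mu_k.$$

Hence $F_m-f(x)\le(1+\alpha)\phi(x)/\sigma_m$, which implies (a).

(b) The last inequality with $x=z$ shows that $\phi(x^m)$ is bounded. Thus $\{x^k\}$ is bounded, and its accumulation points are solutions by (a). Consequently, $\liminf_k\phi(x^k)\ge\phi(z)$. From (24) with $x=z$,

$$w_mH(z,x^m)\le\phi(z)+\sum_{k=1}^m(w_k-w_{k-1})\big(\phi(z)-\phi(x^k)\big).$$

By (A3), $\sum_k\mu_k/\sigma_k=\infty$, so $w_m\to\infty$. Dividing by $w_m$ gives $H(z,x^m)\to0$, and (4) gives $x^m\to z$. $\square$

## 7 Conclusions and final remarks

Under (A1)–(A3), we have determined the largest possible dimension of the accumulation set of the entropy-like proximal algorithm, given the solution set and a multiplier. These data guarantee convergence exactly when $\nu\le1$. This covers all strictly complementary problems on every symmetric cone, and it contains the interior case of [5, 6].

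The necessity statement concerns the worst case. Particular problems with $\nu\ge2$ can still have convergent iterates, as the linear semidefinite programs of [9] do. The objectives of Proposition 5.1 are not claimed to be smooth, they depend on the proximal parameters, and the starting point is chosen together with them. We have not determined which sets $\Omega$ can occur for a prescribed starting point.
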